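# Transfer Learning of Depth-k Graph Neural Networks with Ego-graphs of Radius √k

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. bound the change in the ego-graph information maximization (EGI) loss of a $k$-layer graph convolutional network by an average distance between the Laplacians of $k$-hop ego-graphs, plus a constant. Later optimal transport bounds need no such constant, but they also compare $k$ hops for $k$ layers. We show that about $\sqrt k$ hops suffice for the encoder, on all undirected graphs and at every width. If two graphs have the same distribution of $R$-hop ego-graphs and the discriminator reads at most $R$ hops, the losses differ by at most $4e^{-R^2/2k}$ times the usual product of weight norms. We determine the exact exponential rate for every ratio $R/k$. When the neighborhoods agree only approximately, we prove a Hölder bound with exponent of order $R/k$, and show that this order is optimal. On explicit graphs, our bound is exponentially smaller in $k$ than the Weisfeiler–Lehman transport bound.

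## 1 Introduction

Graph neural networks (GNNs) are often pre-trained on a source graph $G_a$ and applied to a target graph $G_b$. It is useful to know, before training, which statistics of the two graphs must agree for this to work. For a $k$-layer graph convolutional network (GCN) with the EGI objective, Zhu et al. [1, Theorem 3.1] give the bound

$$
|\mathcal L(G_a)-\mathcal L(G_b)|\le \mathcal O\big(\Delta_{\mathcal D}(G_a,G_b)+C\big). \tag{1}
$$

Here $\Delta_{\mathcal D}$ is proportional to the spectral distance between the Laplacians of two $k$-hop ego-graphs, averaged over all source–target pairs. The term $C$ collects the contributions of the encoder and the features. The argument assumes bounded degrees and features determined by the structure.

The right side of (1) need not vanish even when $G_a=G_b$. Optimal transport repairs defects of this kind [2–7]. However, these local bounds still use neighborhoods whose radius equals the depth of the network. Such neighborhoods can be exponentially large, and two graphs can differ completely at radius $k$ while agreeing at every smaller radius.

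In this work, we determine the radius that is actually needed. Theorem 3.1 (§3.2) replaces the all-pairs average in (1) by an arbitrary coupling. It replaces $C$ by an explicit term computed from $R$ hops, for any $R\le k$. This term has no dependence on graph size, maximum degree or width, and the features are arbitrary. When the $R$-hop statistics agree, it is at most $4\epsilon$ times the product of the weight norms as soon as

$$
R\ge\min\Big\{k,\ \sqrt{2k\log(1/\epsilon)}\Big\}.
$$

This does not follow from decay of influence with distance. On a high-degree tree, a $k$-step random walk ends at distance close to $k$, so an embedding is most sensitive to features far outside the ball that we inspect.

In §4, synthetic constructions show that the radius, the exponential rate and the order of the Hölder exponent are optimal (§4.1). They also give an exponential separation from the depth-$k$ transport bound (§4.2).

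## 2 Related Work

The closest successors of (1) are transport bounds. Roddenberry et al. [2] compare distributions of rooted balls. Chuang and Jegelka [3] compare computation trees through the tree mover's distance. Chen et al. [4] introduce the Weisfeiler–Lehman (WL) distance, express it through couplings of random walks, and prove that $k$-layer networks are Lipschitz in its depth-$k$ version. Related metrics cover graphons [5], sparse graph limits [6] and several aggregation rules [7]. Our walk couplings are adapted from [4], and part (i) of Theorem 3.1 is the standard argument of this literature. The new content is in parts (ii) and (iii), where the radius is smaller than the depth.

A second line of work compares whole graph operators through a common alignment or a latent space [8–10]. Those hypotheses are global, whereas ours concern local statistics only.

For *linear* propagation the scale $\sqrt k$ is classical. The monomial $t^k$ is close on $[-1,1]$ to a polynomial of degree about $\sqrt k$ [11], and the same Chebyshev expansion proves the Carne–Varopoulos bound [12]. For GNNs, Finder et al. [13] derive Gaussian decay of influence on paths and in a Euclidean diffusion model, and Bianchi [14] applies Chebyshev acceleration to linear filters. Polynomial approximation does not apply once nonlinearities separate the propagation steps. To our knowledge, no $\sqrt k$ bound was known for nonlinear networks on general graphs.

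Our proof borrows several classical devices: weighted norms from Davies' heat kernel method [15], the description of a walk by two projections on edges [16], geometric discounting of couplings [17], fractional powers of M-matrices [18], and analytic families of operators as in Stein interpolation.

## 3 Transferable Deep Graph Neural Networks

We first fix the model and the way graphs are compared (§3.1), and then state the bound (§3.2).

### 3.1 The EGI objective and couplings of ego-graphs

A graph has a finite node set $V$ and a symmetric nonnegative weight matrix $A$, which includes any self-loops. The degrees $d(u)=\sum_v A_{uv}$ are positive. With $D=\operatorname{diag}(d)$, put

$$
S=D^{-1/2}AD^{-1/2},\qquad L=I-S,\qquad P=D^{-1}A .
$$

Each node has a feature vector $x(u)$. We scale the features so that $|V|^{-1}\sum_u|x(u)|^2\le1$ on both graphs. Vectors carry the Euclidean norm and weight matrices the spectral norm.

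**Encoder.** We consider a GCN with 1-hop filters and arbitrary widths,

$$
Z^{0}=x,\qquad Z^{\ell}=\operatorname{ReLU}\big(Z^{\ell-1}\Theta_0^{\ell}+SZ^{\ell-1}\Theta_1^{\ell}\big),\qquad z_u=Z^{k}(u).
$$

The standard GCN of [1] has $\Theta_0^\ell=0$. Write $\gamma_\ell=\|\Theta_0^\ell\|+\|\Theta_1^\ell\|$ and $\Lambda=\prod_{\ell=1}^k\gamma_\ell$. A factor of this type is also present in the constants of (1) and in the transport bounds.

**Definition 3.1 (Ego-graph).** The $R$-hop ego-graph of $u$ is the subgraph induced by the nodes within distance $R$ of $u$, rooted at $u$. Its nodes are marked with their features and their degrees in the whole graph. We write $\mu_a^R$ and $\mu_b^R$ for the distributions of its isomorphism type at a uniform node of $G_a$ and $G_b$.

**Objective.** The discriminator $\mathcal D$ reads an embedding and an $s$-hop ego-graph $g_u$. Zhu et al. take $s=k$, and we allow any $s$. With $n=|V|$ and $\operatorname{sp}(t)=\log(1+e^t)$, the EGI loss is

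$$
\mathcal L(G)=\frac1n\sum_u\operatorname{sp}\big(-\mathcal D(g_u,z_u)\big)+\frac1{n^2}\sum_{u,v}\operatorname{sp}\big(\mathcal D(g_u,z_v)\big).
$$

As in the proof in [1], negative pairs are independent and uniform. On the arguments occurring in the two losses, we assume

$$
|\mathcal D|\le B,\qquad |\mathcal D(g,z)-\mathcal D(g',z')|\le K\big(\rho(g,g')+|z-z'|\big), \tag{2}
$$

where $K>0$ and the cost $\rho\in[0,\infty]$ vanishes on isomorphic ego-graphs.

The EGI discriminator sums $\log\operatorname{sigmoid}\big(U_2^\top\operatorname{ReLU}(U_1^\top[h_p\|x_q\|z])\big)$ over the edges $(p,q)$ of $g$, where $h_p$ is computed from $g$. It satisfies (2) with $K=\max_g|E(g)|\,\|U_1\|\|U_2\|$ and $\rho=\infty$ on non-isomorphic pairs. Any finer cost satisfying (2) may be used instead.

**Definition 3.2 (Walk coupling).** A walk coupling is a process $(X_t,Y_t)_{t\ge0}$ on $V_a\times V_b$, together with an event $M$ decided at time $0$, such that:

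- $X_0$ and $Y_0$ are uniform;
- given the joint past, $X_{t+1}$ has law $P(X_t,\cdot)$ and $Y_{t+1}$ has law $P(Y_t,\cdot)$.

We regard $M$ as the event that the roots are matched. Put $\tau=1-\Pr(M)$ and $\mathbb E_M[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_M]$. The *$R$-hop gap* of the coupling is $\Delta_R=\max_{0\le t\le R}\delta_t$, where

$$
\delta_t^2=\mathbb E_M\left|\sqrt{\tfrac{d(X_0)}{d(X_t)}}\,x(X_t)-\sqrt{\tfrac{d(Y_0)}{d(Y_t)}}\,x(Y_t)\right|^2 .
$$

The gap involves only the $R$-hop ego-graphs of the roots, and no trained weights. The square roots come from the normalization of $S$ and equal $1$ on regular graphs.

### 3.2 Transferability analysis based on small ego-graphs

For $0\le\alpha\le1$, let

$$
\mathcal I(\alpha)=\sup_{y>0}\,(\alpha y-\log\cosh y)=\tfrac{1+\alpha}2\log(1+\alpha)+\tfrac{1-\alpha}2\log(1-\alpha).
$$

This function is convex and increasing, with $\alpha^2/2\le\mathcal I(\alpha)\le\alpha^2$ and $\mathcal I(1)=\log2$.

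**Theorem 3.1 (GNN transferability from $R$ hops).** *Fix a walk coupling of $G_a$ and $G_b$ and an integer $R\ge1$. Let $\varepsilon$ be any applicable one of the following numbers:*

$$
\begin{aligned}
&\text{(i)}&&\varepsilon=\Delta_R, &&\text{if } R\ge k;\\
&\text{(ii)}&&\varepsilon=2e^{-k\mathcal I(R/k)}\le 2e^{-R^2/2k}, &&\text{if } R<k \text{ and } \Delta_R=0;\\
&\text{(iii)}&&\varepsilon=3\big(R^2(\Delta_R+e^{-R})\big)^{R/(320k)}, &&\text{if } R<k.
\end{aligned}
$$

*Then every $k$-layer encoder satisfies*

$$
\big(\mathbb E_M|z_{X_0}-z_{Y_0}|^2\big)^{1/2}\le\Lambda\varepsilon. \tag{3}
$$

*For every discriminator obeying (2),*

$$
|\mathcal L(G_a)-\mathcal L(G_b)|\le 3B\tau+2K\,\mathbb E_M\,\rho(g_{X_0},g_{Y_0})+2K\Lambda\varepsilon. \tag{4}
$$

*Proof.* See Appendix A. ∎

The proof encodes the coupling in a Laplacian-type matrix $W$ indexed by the edges of both graphs, and measures signals in the seminorm of a fractional power $W^\theta$. ReLU does not increase this seminorm. Ordinary interpolation would bound the logarithmic growth in one propagation step by a multiple of $\theta$. Because the graphs are undirected, the first-order term can be removed, leaving a multiple of $\theta^2$. This produces the scale $\sqrt k$.

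The next statement puts the result in the form of (1). Order each $R$-hop ball with its root first. Let $L_u$ be the corresponding principal submatrix of $L$, padded with an identity block to a common size. Following [1], call the features *structure-respecting* if $L_u=L_v$ implies that the two ordered balls carry the same features.

**Corollary 3.2.** *For $R\ge\max\{s,1\}$,*

$$
|\mathcal L(G_a)-\mathcal L(G_b)|\le 3B\,d_{\rm TV}(\mu_a^R,\mu_b^R)+4K\Lambda\, e^{-k\mathcal I(R/k)}, \tag{5}
$$

*where the last term is omitted if $R\ge k$. Suppose also that the graphs are unweighted, with a loop at every node, degrees at most $r$ and structure-respecting features. Then, with $\pi$ ranging over couplings of uniform nodes,*

$$
d_{\rm TV}(\mu_a^R,\mu_b^R)\le r^2\min_\pi\mathbb E_\pi\|L_u-L_v\|\le\frac{r^2}{|V_a||V_b|}\sum_{u\in V_a}\sum_{v\in V_b}\|L_u-L_v\|. \tag{6}
$$

At $R=s=k$, this is a bound of the form (1) with $C=0$. For $s\le R<k$, it compares smaller ego-graphs at the price of a Gaussian tail.

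**Remark 1.** Inequality (3) does not involve the discriminator. It therefore controls any Lipschitz downstream head placed on the embeddings. It holds for all weights simultaneously, so the weights may be trained or fine-tuned on either graph.

**Remark 2.** Theorem 3.1 also holds for mean-aggregation networks $Z^\ell(u)=\phi_\ell\big(Z^{\ell-1}(u),(PZ^{\ell-1})(u)\big)$ with arbitrary Lipschitz updates, including MLPs with biases. Here $\gamma_\ell$ is the sum of the Lipschitz constants of $\phi_\ell$ in its two arguments. All node averages are then weighted by degree, and the square roots in $\delta_t$ are dropped (Appendix A.3).

**Use cases of Theorem 3.1.** To screen a source graph for a deep encoder with $\Lambda\le1$, it suffices to compare ego-graphs of radius $\max\{s,\sqrt{2k\log(1/\epsilon)}\}$. The layers may also expand. If $\gamma_\ell\le\gamma$ and $R=\alpha k$, the last term of (5) is at most $4Ke^{-k(\mathcal I(\alpha)-\log\gamma)}$. Thus for every $\gamma<2$, some fixed fraction $\alpha<1$ of the receptive radius gives exponentially small error. Theorem 4.1 shows that the threshold $2$ is exact.

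**Limitations.** The reduction in radius concerns the encoder, which is the part that is transferred. A discriminator that reads $s$ hops is still compared on $s$ hops. The graphs must be undirected, since on a directed cycle propagation shifts the features by $k$ steps without loss. In (iii), we have not optimized the constant $320$, and we do not know whether the factor $R^2$ is needed.

## 4 Synthetic Constructions

Both results of this section are proved in Appendix B.

### 4.1 Optimality of the radius and the rates

**Theorem 4.1.** *There are absolute constants $c,C_0>0$ with the following property. Let $1\le R<k$ and $\Lambda>0$. Each statement below holds for some pair of unweighted regular graphs with loops, a standard GCN of width two and norm product $\Lambda$, and an EGI discriminator with $s=1$ and $\rho=0$.*

*(a) We have $\mu_a^R=\mu_b^R$ and*

$$
|\mathcal L(G_a)-\mathcal L(G_b)|\ge cK\Lambda\,k^{-3}e^{-k\mathcal I(R/k)}.
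$$

*(b) For a prescribed $\delta\in[0,1]$, there is a walk coupling with $\tau=0$ and $\Delta_R\le\delta$, and*

$$
|\mathcal L(G_a)-\mathcal L(G_b)|\ge cK\Lambda\,(\delta+e^{-R})^{C_0R/k}.
$$

*If $\delta=0$, then also $\mu_a^R=\mu_b^R$.*

By (a), the rate $\mathcal I$ in Theorem 3.1(ii) is exact. By (b) with $\delta=0$, the radius needed to guarantee error $\epsilon K\Lambda$ is $\Theta(\min\{k,\sqrt{k\log(1/\epsilon)}\})$, for $s=1$ and $\epsilon$ below an absolute constant. For $\delta\le R^{-4}$, part (b) and Theorem 3.1(iii) show that the worst encoder contribution is $K\Lambda(\delta+e^{-R})^{\Theta(R/k)}$, up to absolute factors.

### 4.2 Separation from depth-$k$ transport

The depth-$k$ WL distance is the infimum of $\mathbb E|x(X_k)-x(Y_k)|$ over Markovian couplings of the two walks [4]. On regular graphs, the resulting bound on the encoder contribution is of order $K\Lambda$ times this distance.

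**Proposition 4.2.** *For every $k\ge2$ there are regular graphs with one-hot features such that $\mu_a^{k-1}=\mu_b^{k-1}$, while every walk coupling has $\mathbb E|x(X_k)-x(Y_k)|\ge1$.*

On these graphs the transport bound is of order $K\Lambda$, which is the trivial size. For every $s<k$, Corollary 3.2 gives

$$
|\mathcal L(G_a)-\mathcal L(G_b)|\le4K\Lambda e^{-k\mathcal I(1-1/k)}\le4\sqrt{2ek}\;2^{-k}K\Lambda .
$$

## 5 Conclusion

Relative to the product of its weight norms, the transferability of a depth-$k$ GCN is governed by ego-graphs of radius about $\sqrt k$. The exponential rate is the same as for linear propagation, whatever the weights and widths. It remains open to find the sharp constant in the Hölder exponent, and to treat attention layers, whose propagation weights depend on the hidden features.

## A Theory Details

We use the Löwner–Heinz inequality [19]: if $0\preceq N\preceq N'$ and $0<\theta\le1$, then $N^\theta\preceq N'^{\,\theta}$.

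In the next two lemmas, $W$ is a real positive semidefinite matrix and $\Pi,\Pi_1,\Pi_2$ are real orthogonal projections. The hypotheses persist when $W$ is replaced by $W+\eta I$ with $\eta>0$. By continuity, we may therefore assume $W\succ0$ in both proofs.

**Lemma A.1.** *If $\lambda\ge0$ and $\Pi W\Pi\preceq\cosh^2(\lambda)\,W$, then $\Pi W^\theta\Pi\preceq\cosh^2(\theta\lambda)\,W^\theta$ for $0<\theta\le1$.*

*Proof.* Let $T=2\Pi-I$. For any $N\succ0$, write $\langle p,q\rangle_N=p^\top Nq$. The following are equivalent:

1. $\Pi N\Pi\preceq\cosh^2(\lambda)N$;
2. $|\langle p,q\rangle_N|\le\tanh(\lambda)\|p\|_N\|q\|_N$ for all $p\in\operatorname{ran}\Pi$ and $q\in\ker\Pi$;
3. $TNT\preceq e^{2\lambda}N$.

Indeed, the first says $\|p\|_N\le\cosh(\lambda)\|p+tq\|_N$ for all $p,q,t$, and minimizing over $t$ turns it into the second. The third says $\|p-q\|_N^2\le e^{2\lambda}\|p+q\|_N^2$, that is,

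$$
-2\langle p,q\rangle_N\le\tanh(\lambda)\big(\|p\|_N^2+\|q\|_N^2\big).
$$

Rescaling $p$ and $q$ shows that this too is equivalent to the second.

The hypothesis thus gives $TWT\preceq e^{2\lambda}W$. Since $T$ is a symmetric orthogonal matrix, Löwner–Heinz gives $TW^\theta T=(TWT)^\theta\preceq e^{2\theta\lambda}W^\theta$. Now apply the equivalence to $W^\theta$ and $\theta\lambda$. ∎

The Hölder bound needs a version in which only the average of two projections is nearly contractive.

**Lemma A.2.** *If $\epsilon\ge0$ and $\Pi_1W\Pi_1+\Pi_2W\Pi_2\preceq(2+\epsilon)W$, then for $0<\theta\le1/9$,*

$$
\Pi_1W^\theta\Pi_1+\Pi_2W^\theta\Pi_2\preceq(2+20\theta^2\epsilon)\,W^\theta .
$$

*Proof.* Fix a real unit vector $f$. For $\zeta\in\mathbb C$ define

$$
h_i(\zeta)=W^{\zeta/2}(I-\Pi_i)W^{-\zeta/2}f,\qquad h=(h_1,h_2),\qquad \varphi=f^\top(h_1+h_2).
$$

These functions are entire and bounded on vertical strips. Transposition shows that $\varphi$ is even. Put $p=\operatorname{Re}\varphi$ and $q=2p+\epsilon$, with values $p_0,q_0$ at $\zeta=0$. Expanding $\|f-h_i\|^2$ gives

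$$
\sum_{i=1}^2\|W^{\zeta/2}\Pi_iW^{-\zeta/2}f\|^2=2-2p(\zeta)+\|h(\zeta)\|^2. \tag{7}
$$

It suffices to show that $\|h(\theta)\|^2-2p(\theta)\le20\theta^2\epsilon$.

On $\operatorname{Re}\zeta=1$, the hypothesis bounds (7) by $2+\epsilon$, so $\|h\|^2\le q$. On $\operatorname{Re}\zeta=0$, the matrix $W^{\zeta/2}$ is unitary, so $\|h\|^2=p\le q$. The function $\|h\|^2-q$ is bounded and subharmonic between these lines. Hence $\|h\|^2\le q$ throughout $0\le\operatorname{Re}\zeta\le1$.

By evenness, $q$ is a nonnegative harmonic function of $\zeta^2$ on the unit disc. Harnack's inequality gives

$$
\frac{1-|\zeta|^2}{1+|\zeta|^2}\,q_0\le q(\zeta)\le\frac{1+|\zeta|^2}{1-|\zeta|^2}\,q_0\qquad(|\zeta|<1). \tag{8}
$$

Consider the half-disc $\{\operatorname{Re}\zeta\ge0,\ |\zeta|^2\le1/2\}$. On its diameter, (8) gives $\|h\|^2=p\le p_0+2|\zeta|^2q_0$. On its arc, it gives $\|h\|^2\le q\le3q_0=6|\zeta|^2q_0$. So for every $\eta>0$, on the whole boundary,

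$$
\|h(\zeta)\|\le\big|\eta+\sqrt{p_0}+\zeta\sqrt{6q_0}\big| .
$$

The affine function on the right has no zero in the half-disc. Divide $h$ by it, apply the maximum principle, and let $\eta\to0$. This yields

$$
\|h(\theta)\|^2\le\big(\sqrt{p_0}+\theta\sqrt{6q_0}\big)^2\le\tfrac32p_0+18\theta^2q_0 .
$$

The lower bound in (8) gives $2p(\theta)\ge2p_0-2\theta^2q_0$. Therefore

$$
\|h(\theta)\|^2-2p(\theta)\le-\tfrac12p_0+20\theta^2(2p_0+\epsilon)\le20\theta^2\epsilon,
$$

because $p_0\ge0$ and $40\theta^2<1/2$. ∎

### A.1 Edge view of GCN

We work on the disjoint union of $G_a$ and $G_b$. Let $n_u$ be the number of nodes of the graph containing $u$. Give each ordered pair $(u,v)$ with $A_{uv}>0$ the mass $m(u,v)=A_{uv}/n_u$, and let $\mathcal H=L^2(m)$. Matrices on $\mathcal H$ are written in the orthonormal basis of normalized edge indicators. For vector-valued functions, operators act on each coordinate and quadratic forms are summed over coordinates.

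Define

$$
JF(u,v)=F(v,u),\qquad \Pi F(u,v)=\sum_wP(u,w)F(u,w).
$$

Since $A$ is symmetric, $J$ is an orthogonal involution. The operator $\Pi$ averages over the second endpoint with respect to $m$, so it is an orthogonal projection. Lift a node signal $H$ to $\widehat H(u,v)=H(u)/\sqrt{d(u)}$. Then

$$
\|\widehat H\|^2=\sum_u\frac{|H(u)|^2}{n_u},\qquad \Pi\widehat H=\widehat H,\qquad \widehat{SH}=\Pi J\widehat H. \tag{9}
$$

In particular $\|\widehat x\|^2\le2$. The lift commutes with ReLU and with right multiplication by weight matrices.

Given the walk coupling, define the quadratic forms

$$
\mathcal E_t(F)=\mathbb E_M\Big|\sqrt{d(X_0)}\,F(X_t,X_{t+1})-\sqrt{d(Y_0)}\,F(Y_t,Y_{t+1})\Big|^2 .
$$

Thus $\mathcal E_t(\widehat x)=\delta_t^2$ and $\mathcal E_0(\widehat{Z^k})=\mathbb E_M|z_{X_0}-z_{Y_0}|^2$. These forms satisfy

$$
\mathcal E_t(F)\le2\|F\|^2,\qquad \mathcal E_t(\Pi F)\le\mathcal E_t(F),\qquad \mathcal E_t(J\Pi F)=\mathcal E_{t+1}(\Pi F). \tag{10}
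$$

For the first relation, invariance of $d$ under $P$ gives $\mathbb E\big[d(X_0)\mathbf 1\{(X_t,X_{t+1})=(u,v)\}\big]=m(u,v)$ on $G_a$, and likewise on $G_b$. Then use $|a-b|^2\le2|a|^2+2|b|^2$. The second is Jensen's inequality conditional on the joint past at time $t$. The third holds because $\Pi F$ depends only on the first endpoint.

Fix $\beta>0$ and $0<\theta\le1$. Put $\mathcal E=\sum_{t\ge0}e^{-\beta t}\mathcal E_t$, and define $W\succeq0$ and a seminorm by

$$
\langle F,WF\rangle=\mathcal E(F)+\mathcal E(JF),\qquad \|F\|_\theta^2=\langle F,W^\theta F\rangle .
$$

The matrix $W$ commutes with $J$, so $\|JF\|_\theta=\|F\|_\theta$.

**Lemma A.3.** *We have $\|\operatorname{ReLU}(F)\|_\theta\le\|F\|_\theta$ and $\|F\Theta\|_\theta\le\|\Theta\|\,\|F\|_\theta$.*

*Proof.* The cross terms of each $\mathcal E_t$ have nonpositive coefficients, so $W$ has nonpositive off-diagonal entries. For $c>\|W\|$, the matrix $N=I-W/c$ is entrywise nonnegative and has spectrum in $[0,1]$. The absolutely convergent expansion

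$$
W^\theta=c^\theta\Big(I-\sum_{j\ge1}\Big|\binom\theta j\Big|N^j\Big)
$$

shows that $W^\theta$ also has nonpositive off-diagonal entries.

Write a coordinate of $F$ as $F^+-F^-$, with nonnegative parts of disjoint support. Then $\langle F^+,W^\theta F^-\rangle\le0$, so $\|F\|_\theta^2\ge\|F^+\|_\theta^2+\|F^-\|_\theta^2$. This proves the first claim. The second holds because $\|F\|_\theta$ is the Frobenius norm of $W^{\theta/2}F$. ∎

**Lemma A.4.** *Every node signal satisfies $\|\widehat{SH}\|_\theta\le\kappa\|\widehat H\|_\theta$, for either of the choices*

$$
\kappa=\cosh(\theta\lambda)\ \text{ with }\sinh\lambda=e^{\beta/2},
\qquad\text{or}\qquad
\kappa^2=1+20\theta^2(e^\beta-1)\ \text{ if }\theta\le\tfrac19 .
$$

*Proof.* By (10), $\mathcal E(J\Pi F)\le e^\beta\mathcal E(\Pi F)$ and $\mathcal E(\Pi F)\le\mathcal E(F)$. For $\Pi_1=\Pi$ and $\Pi_2=J\Pi J$, it follows that

$$
\langle\Pi_1F,W\Pi_1F\rangle\le(1+e^\beta)\,\mathcal E(F),\qquad
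\langle\Pi_2F,W\Pi_2F\rangle\le(1+e^\beta)\,\mathcal E(JF).
$$

Adding these gives

$$
\Pi_1W\Pi_1+\Pi_2W\Pi_2\preceq(1+e^\beta)\,W. \tag{11}
$$

Take $F=J\widehat H$. By (9), $\Pi_1F=\widehat{SH}$ and $\Pi_2F=F$. Also $\|F\|_\theta=\|\widehat H\|_\theta$.

Since $1+e^\beta=\cosh^2\lambda$, dropping the second term of (11) and applying Lemma A.1 gives the first choice of $\kappa$. Lemma A.2 with $\epsilon=e^\beta-1$ gives

$$
\|\Pi_1F\|_\theta^2+\|F\|_\theta^2\le(2+20\theta^2\epsilon)\|F\|_\theta^2,
$$

which is the second. ∎

### A.2 Proof for Theorem 3.1

**Case (i).** By (9) and (10),

$$
\mathcal E_t(\widehat{SH})\le\mathcal E_t(J\widehat H)=\mathcal E_{t+1}(\widehat H).
$$

ReLU is 1-Lipschitz and positively homogeneous, so it does not increase $\mathcal E_t$. Hence

$$
\mathcal E_t(\widehat{Z^\ell})^{1/2}\le\gamma_\ell\max_{j\in\{t,t+1\}}\mathcal E_j(\widehat{Z^{\ell-1}})^{1/2}.
$$

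Iterating gives (3) with $\varepsilon=\Delta_k\le\Delta_R$.

**A common estimate for (ii) and (iii).** Since $\kappa\ge1$, Lemmas A.3 and A.4 give $\|\widehat{Z^\ell}\|_\theta\le\gamma_\ell\kappa\|\widehat{Z^{\ell-1}}\|_\theta$. Therefore

$$
\|\widehat{Z^k}\|_\theta\le\Lambda\kappa^k\|\widehat x\|_\theta .
$$

At the output, the matrix $E_0$ of $\mathcal E_0$ satisfies $0\preceq E_0\preceq2I$ and $E_0\preceq W$. By Löwner–Heinz,

$$
E_0\preceq2^{1-\theta}E_0^\theta\preceq2^{1-\theta}W^\theta .
$$

At the input, Hölder's inequality in an eigenbasis of $W$ gives $\|\widehat x\|_\theta^2\le2^{1-\theta}\langle\widehat x,W\widehat x\rangle^\theta$. By (10), $\delta_t^2\le4$ for every $t$, so

$$
\langle\widehat x,W\widehat x\rangle=\sum_{t\ge0}e^{-\beta t}(\delta_t^2+\delta_{t+1}^2)\le\frac{2\Delta_R^2+8e^{-\beta R}}{1-e^{-\beta}} .
$$

Combining these estimates,

$$
\mathbb E_M|z_{X_0}-z_{Y_0}|^2\le4\Lambda^2\kappa^{2k}\left(\frac{\Delta_R^2/2+2e^{-\beta R}}{1-e^{-\beta}}\right)^{\theta}. \tag{12}
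$$

The left side does not depend on $\beta$ or $\theta$. Letting $\theta\to0$ shows that it is always at most $4\Lambda^2$.

**Case (ii).** Fix $y>0$. Use the first choice of $\kappa$ with $\theta=y/\lambda$, and let $\beta\to\infty$. Since $\lambda=\beta/2+O(1)$, we have $\theta\to0$ and $\theta\beta\to2y$, while $\kappa=\cosh y$. With $\Delta_R=0$, the right side of (12) tends to $4\Lambda^2(\cosh y)^{2k}e^{-2yR}$. Its infimum over $y$ is $4\Lambda^2e^{-2k\mathcal I(R/k)}$, which proves (3).

**Case (iii).** Put $\xi=\Delta_R+e^{-R}$ and $\theta=R/(80k)$. Suppose first that $\xi\le1/e$, and take $\beta=R^{-1}\log(1/\xi)\in[1/R,1]$. Then $e^{-\beta R}=\xi$, $\Delta_R^2\le\xi$ and $1-e^{-\beta}\ge1/(2R)$. So the fraction in (12) is at most $5R\xi$. The second choice of $\kappa$, with $e^\beta-1\le2\beta$, gives

$$
\kappa^{2k}\le e^{40k\theta^2\beta}=\xi^{-\theta/2}.
$$

Thus

$$
\big(\mathbb E_M|z_{X_0}-z_{Y_0}|^2\big)^{1/2}\le2\Lambda\,(25R^2\xi)^{\theta/4}.
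$$

If $\xi>1/e$, the same inequality follows from the bound $2\Lambda$ noted after (12). Since $\theta/4=R/(320k)$ and $2\cdot25^{1/320}<3$, this proves (3).

**From embeddings to the loss.** Softplus is 1-Lipschitz, and its oscillation on $[-B,B]$ equals $B$. Couple the positive terms of the two losses through $(X_0,Y_0)$. By (2), they differ by at most

$$
B\tau+K\,\mathbb E_M\,\rho(g_{X_0},g_{Y_0})+K\,\mathbb E_M|z_{X_0}-z_{Y_0}| .
$$

For the negative terms, draw the embeddings from an independent copy of the coupling. Both copies are matched except with probability at most $2\tau$, so the same bound holds with $2B\tau$ in place of $B\tau$. Add the two bounds, and apply Cauchy–Schwarz and (3). This gives (4). ∎

### A.3 Proofs for Corollary 3.2 and Remark 2

**Corollary 3.2.** Couple uniform roots so that their $R$-hop ego-graphs are isomorphic with probability $1-d_{\rm TV}(\mu_a^R,\mu_b^R)$, and let $M$ be that event. On $M$, fix an isomorphism and let $Y_t$ be the image of $X_t$ for $t\le R$. Take all other steps independently. This is a walk coupling, because every node within distance $R-1$ of the root has all its neighbors in the ball. It has $\Delta_R=0$, and $\rho=0$ on $M$ since $s\le R$. Theorem 3.1 gives (5).

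For (6), the diagonal entry of $I-L_u$ at a node $w$ is $1/d(w)$, and it is $0$ at a padded position. Every nonzero off-diagonal entry is at least $1/r$. If $L_u=L_v$, the ordered balls therefore have the same edges and degrees, and by assumption the same features.

If $L_u\ne L_v$, then either some diagonal entries differ by at least $r^{-2}$, or the diagonals agree and some edge is present in only one ball. In both cases $\|L_u-L_v\|\ge r^{-2}$. So for every coupling $\pi$,

$$
d_{\rm TV}(\mu_a^R,\mu_b^R)\le\pi(L_u\ne L_v)\le r^2\,\mathbb E_\pi\|L_u-L_v\| .
$$

The product coupling gives the last inequality in (6). ∎

**Remark 2.** Replace $n_u$ by the total degree of the graph containing $u$. Set $\widehat H(u,v)=H(u)$, and drop the square roots from $\mathcal E_t$. Then $\|\widehat x\|^2\le2$ and $\widehat{PH}=\Pi J\widehat H$, and (10) holds because the walks are stationary.

Now $W$ annihilates constant functions, and so does $W^\theta$. Its off-diagonal entries are nonpositive, so

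$$
\|F\|_\theta^2=\sum_{e,e'}w_{ee'}|F(e)-F(e')|^2\qquad\text{with } w_{ee'}\ge0 .
$$

Each $\mathcal E_t$ has the same form. If $\phi$ has Lipschitz constants $c_1,c_2$ in its two arguments, Minkowski's inequality gives $\|\phi(F,F')\|_\theta\le c_1\|F\|_\theta+c_2\|F'\|_\theta$, and likewise for $\mathcal E_t^{1/2}$. This replaces Lemma A.3, and the rest of the proof is unchanged. ∎

## B Construction Details

### B.1 Proof for Theorem 4.1

Below, $c$ denotes a positive absolute constant that may change from line to line.

**Graphs.** Fix an integer $1\le q<k$ and put $N=4(2q+1)$. On $\mathbb Z_N\times\{1,\dots,k\}$, join each node at position $j$ to all nodes at positions $j\pm1$, and add loops. This graph is $(2k+1)$-regular, so $S=P$.

Let $Q=\{q+1,\dots,3q+1\}$. The arcs $Q$ and $-Q$ are separated on both sides by $2q+1$ positions. Let $\Gamma(w,w')$ be the graph with feature $w$ over $Q$, feature $w'$ over $-Q$, and feature $0$ elsewhere. With $e_1,e_2$ the standard basis of $\mathbb R^2$, set

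$$
G_a=\Gamma(e_1,e_1)\sqcup\Gamma(e_2,e_2),\qquad G_b=\Gamma(e_1,e_2)\sqcup\Gamma(e_2,e_1).
$$

A ball of radius $q$ meets at most one of the two arcs. For each node of the underlying graph, we can therefore pair the components of $G_a$ with those of $G_b$ so that the features on its $q$-ball agree. Hence $\mu_a^q=\mu_b^q$.

Start the walks at paired roots, let them make identical moves, and take $\tau=0$. Then $\Delta_R=0$ if $R\le q$. In general, a feature mismatch has size $\sqrt2$ and requires a displacement larger than $q$. Hoeffding's inequality gives

$$
\Delta_R\le2e^{-q^2/(4R)}. \tag{13}
$$

**Model.** Take $\Theta_0^\ell=0$ and $\Theta_1^\ell=\Lambda^{1/k}I$. The features are nonnegative, so $Z^k=\Lambda P^kx$. For $z=(z^{(1)},z^{(2)})$ let

$$
\psi(z)=\min\{z^{(1)},z^{(2)}\}=\operatorname{ReLU}(z^{(1)})-\operatorname{ReLU}(-z^{(1)})-\operatorname{ReLU}(z^{(1)}-z^{(2)}).
$$

Give every edge the score $\operatorname{sigmoid}(-\psi(z))$. This is an EGI discriminator, equal to $\mathcal D(g,z)=-K\operatorname{sp}(\psi(z))$, where $K\ge1$ is the common number of edges in a 1-hop ego-graph. Since $\psi$ is 1-Lipschitz, (2) holds with $\rho=0$.

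The loss is the node average of $\operatorname{sp}(y)+\operatorname{sp}(-y)$ at $y=K\operatorname{sp}(\psi(z_u))$. This function of $y$ has derivative $\tanh(y/2)\ge1/3$ for $y\ge\log2$. Also $\operatorname{sp}(\psi)\ge\log2+\psi/2$. On $G_a$ we have $\psi(z_u)=0$ at every node. Writing $p(j)$ for the probability that a $k$-step walk from position $j$ ends over $Q$, we obtain

$$
\mathcal L(G_b)-\mathcal L(G_a)\ge\frac{K\Lambda}{6}\,\omega_q,\qquad \omega_q=\frac1N\sum_{j\in\mathbb Z_N}\min\{p(j),p(-j)\}. \tag{14}
$$

The walk uses no loop with probability $(2k/(2k+1))^k\ge1/2$. On this event its displacement is a sum $\Sigma$ of $k$ independent uniform signs, so $p(j)\ge\frac12\Pr(j+\Sigma\in Q)$. We use the standard binomial estimate [20, Lemma 17.5.1], whose endpoint cases are immediate:

$$
\Pr(\Sigma=i)\ge(2k)^{-1/2}e^{-k\mathcal I(i/k)}\qquad(0\le i\le k,\ i\equiv k \bmod 2).
$$

**Part (a).** Choose $i\in\{q+1,q+2\}\subset Q$ with $i\equiv k\pmod 2$. Then $i\le k$. By convexity,

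$$
k\mathcal I(i/k)-k\mathcal I(q/k)\le k\big(\mathcal I(1)-\mathcal I(1-2/k)\big)\le\log(ek).
$$

Since $N\le8k$, the term $j=0$ alone gives

$$
\omega_q\ge c\,k^{-3}e^{-k\mathcal I(q/k)}. \tag{15}
$$

Taking $q=R$ in (14) and (15) proves (a).

**Part (b).** We first show that

$$
\omega_q\ge c\,e^{-100q^2/k}\qquad\text{whenever }\min\{\sqrt k,\,k/5\}\le q<k. \tag{16}
$$

If $q\ge k/5$, this follows from (15), because $k^{-3}2^{-k}\ge e^{-4k}$. Otherwise $\sqrt k\le q<k/5$. For $|j|\le q$, the interval $Q-j$ lies in $[1,5q]$ and contains at least $q$ integers of the parity of $k$. Thus

$$
p(j)\ge\tfrac12\,q\,(2k)^{-1/2}e^{-25q^2/k}\ge c\,e^{-25q^2/k}.
$$

These positions form a symmetric set covering a quarter of $\mathbb Z_N$, which proves (16).

Now put

$$
q_0=\min\Big\{R,\ \big\lceil\sqrt{4R\log(2/\delta)}\,\big\rceil\Big\},\qquad q=\min\big\{k-1,\ \max\{q_0,\lceil\sqrt k\rceil\}\big\},
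$$

with $q_0=R$ if $\delta=0$. Since $q\ge q_0$, either $q\ge R$, in which case $\Delta_R=0$ and $\mu_a^R=\mu_b^R$, or (13) gives $\Delta_R\le\delta$. Moreover $q$ lies in the range of (16), and

$$
q^2=O\big(k+R\min\{R,\log(1/\delta)\}\big).
$$

Hence $\omega_q\ge c\max\{\delta,e^{-R}\}^{C_0R/k}$ for an absolute constant $C_0$. The maximum is at least half the sum, and $R<k$, so (14) proves (b). ∎

### B.2 Proof for Proposition 4.2

Take the hypercube $\{0,1\}^N$ with loops. Its balls of radius $k-1$ have $b=\sum_{j<k}\binom Nj$ nodes. As $N\to\infty$, a $k$-step walk ends at distance $k$ with probability tending to $1$, and it is then uniform on $\binom Nk$ nodes. Also $b/\binom Nk\to0$. Fix $N$ so large that, from any start, the walk ends in any prescribed set of at most $b$ nodes with probability at most $1/8$.

Let $q\ge2^N$ be prime, and identify the nodes with distinct elements of $\mathbb F_q$. The graph $G_a$ has one copy of the hypercube for each polynomial over $\mathbb F_q$ of degree less than $b$, labeled by the values of that polynomial. The graph $G_b$ has one copy for every labeling by $\mathbb F_q$. Features are the one-hot encodings of the labels. Any $b$ values of a uniformly random polynomial of degree less than $b$ are independent and uniform, so $\mu_a^{k-1}=\mu_b^{k-1}$.

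Call a copy in $G_b$ *exceptional* if more than $b$ of its nodes have labels occurring in one and the same copy in $G_a$. Each copy in $G_a$ uses at most $2^N$ labels. By a union bound, the fraction of exceptional copies is at most

$$
q^b\binom{2^N}{b+1}\Big(\frac{2^N}{q}\Big)^{b+1},
$$

which is below $1/8$ for large $q$.

Consider any walk coupling, and condition on roots for which $Y_0$ lies in a non-exceptional copy. The walk $X$ stays in its own copy, so the labels of $X_k$ and $Y_k$ can agree only if $Y_k$ lies in a fixed set of at most $b$ nodes. The conditional law of $Y_k$ is $P^k(Y_0,\cdot)$, so this has probability at most $1/8$. Overall the labels agree with probability at most $1/4$, and therefore

$$
\mathbb E|x(X_k)-x(Y_k)|\ge\tfrac34\sqrt2>1 . \qquad ∎
$$
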